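# Arcwise Connectedness and the Kolmogorov Condition for Minmax Problems: Homotopy Types and Shapes of Suns

Claude

*Autonomous unpublished manuscript*

In this paper, we study the minmax problems

$$\min_{x\in M}\ \max_{y\in Y}\ y(x-u),$$

where $Y$ is the dual unit ball of a real normed space. We ask how much connectedness the feasible set $M$ must have if, for every $u$, some solution satisfies the Kolmogorov optimality condition, that is, if $M$ is a sun. The normed space is allowed to vary with $M$. Every connected compact polyhedron is homotopy equivalent to a compact sun in a finite dimensional polyhedral space. Compact suns in arbitrary normed spaces have exactly the shapes, in Borsuk's sense, of the arcwise connected continua. Every nonempty locally compact separable metrizable space is a deformation retract of a boundedly compact sun in a separable Banach space.

## 1. INTRODUCTION

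Mehra and Bhatia [14] took up Schmitendorf's theory [15] of the static minmax problem

$$\text{(P)}\qquad \text{Minimize } f(x)=\max_{y\in Y}\phi(x,y)\quad\text{subject to } x\in M,$$

with $Y$ compact. They replaced convexity by arcwise connectedness, in the sense of Avriel and Zang [5], with respect to the same arc. Their starting point is the principle that no feasible arc leaving a solution $x^*$ can decrease all the active functions to first order. When these functions are arcwise connected along a common feasible arc, the principle yields the global condition

$$\text{(K)}\qquad \text{the system }\ \phi(x,y)<\phi(x^*,y),\ \ \forall y\in Y(x^*),\ \text{ has no solution } x\in M,$$

where $Y(x^*)=\{y:\phi(x^*,y)=f(x^*)\}$. This is the Kolmogorov condition. It involves no multipliers, is always sufficient for optimality, and closes a duality gap (Remark 2.1).

It is natural to ask whether some form of arcwise connectedness is also necessary if (K) is to hold for all shifts of the data. We answer this for problems of Chebyshev type, in which $-\phi(\cdot,y)$ belongs to the family along with $\phi(\cdot,y)$. Identifying $x$ with $\phi(x,\cdot)$, we may regard $M$ as a subset of a normed space $E$. The shifted problems are then

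$$(\mathrm P_u)\qquad \text{Minimize } \|x-u\|=\max_{y\in Y}y(x-u)\quad\text{subject to } x\in M.$$

The set $M$ is called a *sun* if every $(\mathrm P_u)$, $u\in E$, has a solution satisfying (K). The notion is due to Efimov and Stechkin; see the survey [4].

In several spaces, suns are characterized by a "same arc" hypothesis. A set is monotone path-connected if any two of its points are joined in it by one arc along which all extreme functionals are monotone. A boundedly compact set of this kind in a Banach space is a sun, and its nonempty intersections with closed balls have the shape of a point [2]. Conversely, suns are monotone path-connected in $\ell^\infty_n$ (Berens and Hetzelt [7]), in Brown's finite dimensional (BM)-spaces [3, 8] and in $c_0$ (Alimov [1]). Vlasov [17] proved that a boundedly compact subset of a Banach space is a sun whenever all the solution sets of $(\mathrm P_u)$ are acyclic. How far this can be reversed is a long-standing question [2, 4].

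For general norms, the closest earlier results are the following. Koshcheev proved that compact suns are connected [9] and constructed a disconnected sun in an infinite dimensional space [10]. Brown [8] proved that suns in finite dimensional spaces are path-connected and locally path-connected. Tsar'kov [16] found a sun in a four dimensional polyhedral space whose intersection with a ball is disconnected. We know of no earlier example of a compact sun that is not acyclic.

In this paper, we prove the following results.

1. A compact polyhedron has the homotopy type of a compact sun in some finite dimensional normed space if and only if it is nonempty and connected. The norm can be taken polyhedral, so that $Y$ may be taken finite (Theorem 4.1).
2. A compact metric space has the shape of a compact sun in some normed space if and only if it has the shape of an arcwise connected continuum (Theorems 3.1 and 4.2). The necessity strengthens Koshcheev's theorem. It excludes, for example, the dyadic solenoid.
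3. A space is a deformation retract of a boundedly compact sun in some Banach space if and only if it is nonempty, locally compact, separable and metrizable (Theorem 5.1).
4. Every nonempty compact metric space is a deformation retract of a solution set of $(\mathrm P_u)$ for some compact sun in some Banach space. Compact suns in infinite dimensional spaces need not be locally connected (Theorem 5.2).

Thus, for compact feasible sets and up to shape, arcwise connectedness is exactly what the optimality condition forces. For boundedly compact feasible sets it places no restriction on the homotopy type. Throughout, (K) is required at some solution of each problem, not at every solution, and in the constructions the norm is built together with the sun.

## 2. PRELIMINARIES

Let $E$ be a real normed space and $Y$ the unit ball of $E^*$ with the weak\* topology. The closed ball with center $u$ and radius $r$ is $B(u,r)$. We write

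$$Y_u(x)=\{y\in Y: y(x-u)=\|x-u\|\},\qquad N_\varepsilon=\{x\in E:\operatorname{dist}(x,M)<\varepsilon\}.$$

A set is *boundedly compact* if its intersections with closed balls are compact. A *continuum* is a nonempty connected compact metric space. A *Peano continuum* is a locally connected continuum.

**DEFINITION 2.1** [4]. A nonempty closed set $M\subseteq E$ is a *sun* if for every $u\in E\setminus M$ there is $x^*\in M$ such that

$$\max_{y\in Y_u(x^*)}y(x-x^*)\ge0,\qquad\forall x\in M.\tag{2.1}$$

Condition (2.1) is (K) for $(\mathrm P_u)$, and it implies $\|x^*-u\|=\operatorname{dist}(u,M)$.

**DEFINITION 2.2.** Let $G$ be a convex set with nonempty interior and let $z\in G$. Put

$$\operatorname{cone}(G,z)=\{z+\lambda(g-z):\lambda>0,\ g\in\operatorname{int}G\}.$$

The point $z$ *screens* a set $S$, relative to $G$, if $\operatorname{cone}(G,z)\cap S=\emptyset$.

We shall use two elementary facts.

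(S-1) Condition (2.1) holds if and only if $x^*$ screens $M$ relative to $B(u,\|x^*-u\|)$. Indeed, the maximum in (2.1) is the right derivative at $0$ of the convex function $\theta\mapsto\|x^*+\theta(x-x^*)-u\|$.

(S-2) If $S$ is convex, $z\in S\cap G$ and $S\cap\operatorname{int}G=\emptyset$, then $z$ screens $S$. Indeed, the segment from $z$ to any point of $\operatorname{cone}(G,z)$ meets $\operatorname{int}G$.

By (S-1), Definition 2.1 agrees with the usual one, in which $x^*$ must be a nearest point to every point of the ray from $x^*$ through $u$. For the same reason, $Y$ may be replaced by any compact subset of it that defines the same norm.

*Remark 2.1.* Consider the dual problem of maximizing $\min_{y\in T}y(x-u)$ over all $x\in M$ and nonempty compact $T\subseteq Y$ with $\max_{y\in T}y(w-x)\ge0$ for every $w\in M$. Every dual value is a lower bound for $(\mathrm P_u)$; this is the classical de la Vallée Poussin estimate. If (2.1) holds, then $(x^*,Y_u(x^*))$ attains the primal value. Hence every sun constructed below has no duality gap for any $u$.

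We also need the following known results.

**THEOREM 2.1** (nerve theorem; see [6]). *Let $\Sigma$ be the nerve of finitely many nonempty compact convex sets $A_i\subseteq\mathbb R^n$. Send the barycenter of each simplex $s$ to a point of $\bigcap_{i\in s}A_i$ and extend affinely over the barycentric subdivision. The resulting map $|\Sigma|\to\bigcup_iA_i$ is a homotopy equivalence, and it takes the closed barycentric star of $i$ into $A_i$.*

**THEOREM 2.2** [11, 12; 13, Chaps. I, II]. *For a continuum $M\subseteq E$ and $a\in M$, the following are equivalent.*

(a) *$M$ is pointed 1-movable: for every $\varepsilon>0$ there is $\varepsilon'\in(0,\varepsilon]$ such that the image of $\pi_1(N_\delta,a)$ in $\pi_1(N_\varepsilon,a)$ is the same for all $\delta\in(0,\varepsilon']$.*

(b) *$M$ has the shape of a Peano continuum.*

(c) *$M$ has the shape of an arcwise connected continuum.*

An inverse sequence of compact polyhedra is said to *represent* a compact metric space $X$ in either of two cases: its limit is $X$, or it consists of the nerves of successively finer finite open covers of $X$ with meshes tending to $0$.

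**THEOREM 2.3** [13, Chap. I]. *Two compact metric spaces have the same shape if they are represented by sequences that are termwise homotopy equivalent, by maps commuting up to homotopy with the bonding maps.*

## 3. NECESSARY CONDITIONS

The next lemma contains Koshcheev's theorem [9]: take $Z=A\times B$ for a partition of $M$ into two closed sets $A$ and $B$. Its use of midpoints is in the spirit of [8, 9].

**LEMMA 3.1.** *Let $M$ be a compact sun, and let $Z\subseteq M\times M$ be closed and disjoint from the diagonal. Assume that whenever $(a,b)\in Z$, $c\in M$ and*

$$\max\{\|a-c\|,\|c-b\|\}\le\|a-b\|,$$

*at least one of $(a,c)$ and $(c,b)$ belongs to $Z$. Then $Z$ is empty.*

*Proof.* Suppose $Z\ne\emptyset$. Let $2r>0$ be the least value of $\|a-b\|$ on $Z$, and let $Z_0$ be the set of pairs attaining it. For $(a,b)\in Z_0$ put

$$J(a,b)=\{y\in Y:y(a-b)=2r\}.$$

We show that there exist $(a',b')\in Z_0$ and $y\in J(a,b)$ with

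$$J(a',b')\subseteq J(a,b),\qquad y(a'-b')=0.\tag{3.1}$$

Let $u=(a+b)/2$. A point of $M$ at distance less than $r$ from $u$ would give a pair in $Z$ at distance less than $2r$. Hence $\operatorname{dist}(u,M)=r$. Let $c$ satisfy (2.1) for $u$. Then $\|c-u\|=r$, so $(a,c)$ or $(c,b)$ lies in $Z_0$.

Suppose $(a,c)\in Z_0$. If $y\in J(a,c)$, then $y(a-u)=y(u-c)=r$, so $y\in J(a,b)$. Moreover, (2.1) with $x=a$ gives $y\in Y$ with $y(c-u)=r$ and $y(a-c)\ge0$. This forces $y(a-u)=r$. Hence $y\in J(a,b)$ and $y(a-c)=0$, which is (3.1). The case $(c,b)\in Z_0$ is the same, with $a$ and $b$ interchanged and $y$ replaced by $-y$.

Iterating (3.1), we obtain pairs $(a_n,b_n)\in Z_0$ and functionals $y_n\in Y$ such that the differences $d_n=a_n-b_n$ satisfy

$$y_n(d_m)=2r\quad(m\le n),\qquad y_n(d_{n+1})=0.$$

Thus the $d_n$ are at mutual distance at least $2r$. This contradicts the compactness of $M-M$. ∎

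**THEOREM 3.1** (necessary condition). *Every compact sun in a normed space is a continuum and has the shape of an arcwise connected continuum.*

*Proof.* Fix $0<\delta<\varepsilon$. Call a pair $(a,b)\in M\times M$ with $\|a-b\|<\varepsilon$ *good* if the segment $[a,b]$ is homotopic in $N_\varepsilon$, with fixed ends, to a path in $N_\delta$. For $0<\rho<\varepsilon$, let $Z$ be the set of pairs with $\|a-b\|\le\rho$ that are not good. Clearly $Z$ misses the diagonal.

Suppose that $\|a-b\|\le\rho$ and that $a',b'\in M$ are at distance less than $\min\{\delta,\varepsilon-\rho\}$ from $a,b$, respectively. All four points lie in the convex set $\operatorname{int}B(a,\varepsilon)\subseteq N_\varepsilon$, and the segments $[a',a]$ and $[b,b']$ lie in $N_\delta$. Hence pairs sufficiently near a good pair are good, and $Z$ is closed.

If $a,b,c$ are as in Lemma 3.1, their triangle lies in $\operatorname{int}B(a,\varepsilon)$. So $(a,c)$ and $(c,b)$ cannot both be good. By Lemma 3.1, $Z=\emptyset$. Since $\rho$ was arbitrary, every pair at distance less than $\varepsilon$ is good.

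Taking $\varepsilon>\operatorname{diam}M$, we see that any two points of $M$ are joined by a path in every $N_\delta$. As $M$ is compact, it is connected.

Finally, consider a loop in $N_{\varepsilon/3}$ based at $a\in M$. Cut it into arcs of diameter less than $\varepsilon/3$. For the $i$th division point choose $a_i\in M$ at distance less than $\varepsilon/3$ from it, choosing $a$ for the base point. The $i$th arc and the points $a_i,a_{i+1}$ lie in $\operatorname{int}B(a_i,\varepsilon)$. The loop is therefore homotopic in $N_\varepsilon$ to the polygon with vertices $a_i$. Since all pairs $(a_i,a_{i+1})$ are good, it is homotopic in $N_\varepsilon$ to a loop in $N_\delta$. Thus Theorem 2.2(a) holds with $\varepsilon'=\varepsilon/3$. ∎

## 4. SUFFICIENT CONDITIONS: COMPACT FEASIBLE SETS

We construct suns as unions of convex sets drawn from families of the following kind.

**DEFINITION 4.1.** Let $F$ be a bounded closed convex neighborhood of $0$ in a normed space $L$, and let $H$ be a translate of $L$. A family $\mathcal S$ of nonempty convex subsets of $H$ is *$F$-screening* if the following holds. Whenever a body $G=c+rF$, with $c\in H$ and $r>0$, meets $S\in\mathcal S$, some point of $S\cap G$ screens every member of $\mathcal S$ that misses $\operatorname{int}G$. Interiors are taken in $H$.

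This property is preserved when the family is translated or dilated.

Suppose that $F$ is the unit ball and that $M$ is a nonempty boundedly compact union of members of $\mathcal S$. Then $M$ is a sun. To see this, apply the definition to $G=B(u,\operatorname{dist}(u,M))$ and use (S-1).

Let $k\ge4$ and $\eta=2/k$. In $\mathbb R^k$, let $e_1,\dots,e_k$ be the unit vectors, $e$ their sum, and $\sigma(w)$ the mean of the coordinates of $w$. Define

$$Q=\operatorname{conv}\{\pm e,\ \pm(e-2e_1),\dots,\pm(e-2e_k)\},\qquad C=\{w:|w|\le2\sigma(w)\},$$

where $|\cdot|$ is the norm with unit ball $Q$. Then $|\sigma(w)|\le|w|$, $|e|=1$, and $C$ is a polyhedral convex cone containing $e$.

Call $e$ and the $e-2e_a$ the *upper points* of $Q$, and their negatives the *lower points*. We use the same names for the corresponding points of $x+rQ$. The upper points of $Q$ satisfy $\sigma\ge1-\eta$.

**LEMMA 4.1.** *Let $G=x+rQ$, $r>0$, and $w\in G\cap C$. There is a closed segment $I\subseteq G\cap C$, possibly a single point, such that*

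(i) *$\min_I\sigma\le\sigma(w)$ and $\max_I\sigma\ge\sigma(x)+(1-\eta)r$;*

(ii) *if $|x|\ge r$, every point of $I$ screens $\{0\}$ relative to $G$.*

*Proof.* We first show that every facet of $Q$ contains a lower point. Otherwise its hyperplane would be spanned by $k$ of the $k+1$ upper points. It would then be either $\{v:v_a=1\}$, which contains the lower point $2e_a-e$, or $\{\sigma=1-\eta\}$, which strictly separates $e$ from $0$. Both are impossible. By symmetry, every facet also contains an upper point.

Suppose $|x|\ge r$, so that $0\notin\operatorname{int}G$. Let $z=\theta w$, where $\theta\in[0,1]$ is least with $\theta w\in G$. There is a facet inequality $\ell\le\beta$ of $G$ with $\ell(z)=\beta$ and $\ell(0)\ge\beta$. If $\theta=0$, any facet through $0$ will do. If $\theta>0$, take an inequality that is tight at $z$ and violated just before $z$ on the segment $[0,w]$. Let $\Phi$ be this facet. The cone at any point of $\Phi$ lies in $\{\ell<\beta\}$, so every point of $\Phi$ screens $\{0\}$.

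If $|x|<r$, put $z=w$ and $\Phi=G$.

In both cases $z\in C$, $\sigma(z)\le\sigma(w)$, and $\Phi$ contains an upper point. We may therefore write $z=(1-s)p+sq$ with $0\le s\le1$, where $p$ is a convex combination of upper points of $G$ lying in $\Phi$, and $q$ is a convex combination of lower points of $G$. Now

$$|p-q|\le2r,\qquad\sigma(p-q)\ge2(1-\eta)r\ge r.$$

Hence $p-z=s(p-q)\in C$. The segment $I=[z,p]$ lies in $\Phi\cap C$ and satisfies (i) and (ii). ∎

For $j\ge2$, define the following subsets of $(\mathbb R^k)^j$:

$$L=\Big\{v:\sum_{i=1}^j\sigma(v_i)=0\Big\},\qquad H=\Big\{w:\sum_{i=1}^j\sigma(w_i)=1\Big\},$$

$$\Delta=H\cap C^j,\qquad\Delta_i=\{w\in\Delta:w_i=0\}.$$

The sets $\Delta$ and $\Delta_i$ are convex polytopes. Any $j-1$ of the $\Delta_i$ have a common point, but all $j$ do not. Put $\kappa=0$ if $j\ge3$ and $\kappa=\eta$ if $j=2$, and let

$$F=\{v\in L:|v_i-\kappa e/j|\le1,\ 1\le i\le j\}.\tag{4.1}$$

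For $j\ge3$ this is the unit ball of the norm $|v|=\max_i|v_i|$ on $L$. For $j=2$ it is slightly asymmetric. In both cases

$$\kappa+(j-1)(1-\eta)\ge1.\tag{4.2}$$

**LEMMA 4.2.** *The family $\{\Delta,\Delta_1,\dots,\Delta_j\}$ is $F$-screening.*

*Proof.* Let $G=c+rF$ and put $x_i=c_i+\kappa re/j$. Then

$$\sum_i\sigma(x_i)=1+\kappa r,\qquad G=\{w\in H:|w_i-x_i|\le r\ \ \forall i\},$$

and $\operatorname{int}G$ is given by the corresponding strict inequalities.

Let $0<r'\le r$, and let $w\in\Delta$ satisfy $|w_l-x_l|\le r'$ for all $l$. Let $I_l$ be the segment given by Lemma 4.1 for $x_l$, $r'$ and $w_l$. By (i), the function $\sum_l\sigma(z_l)$ takes a value at most $1$ and a value at least $1$ on $\prod_lI_l$.

If $|x_i|\le r'$ for a given $i$, this remains true when $I_i$ is replaced by $\{0\}$. Indeed, $\sigma(w_i)\ge0$, and by (4.2),

$$\sum_{l\ne i}\big(\sigma(x_l)+(1-\eta)r'\big)\ge1+\kappa r-r'+(j-1)(1-\eta)r'\ge1.$$

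Thus the original product contains a point of $\Delta$, and the modified product contains a point of $\Delta_i$. In particular, taking $r'$ slightly less than $r$, we obtain

$$|x_i|<r\ \text{ and }\ \Delta\cap\operatorname{int}G\ne\emptyset\quad\Longrightarrow\quad\Delta_i\cap\operatorname{int}G\ne\emptyset.\tag{4.3}$$

Now let $S$ belong to the family and let $w\in S\cap G$. Take $r'=r$. Use the original product if $S=\Delta$, and the modified product if $S=\Delta_i$; the latter is allowed because $w_i=0$. We obtain $z\in S\cap G$.

Whenever $|x_l|\ge r$, the component $z_l$ screens $\{0\}$ relative to $x_l+rQ$. For an unmodified factor this is (ii). For the modified factor it holds because $z_l=0$ is then a boundary point. The $l$th projection maps $\operatorname{cone}(G,z)$ into $\operatorname{cone}(x_l+rQ,z_l)$. Hence $z$ screens every $\Delta_l$ with $|x_l|\ge r$.

If $\Delta$ meets $\operatorname{int}G$, then by (4.3) these include all the members that miss $\operatorname{int}G$. If $\Delta$ misses $\operatorname{int}G$, then $z$ screens the whole of $\Delta$ by (S-2). ∎

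**LEMMA 4.3.** *Let $\mathcal S_n$ be screening for the unit ball of a normed space $E_n$. Assume either that there are finitely many $n$, or that the members of $\mathcal S_n$ lie in $B(0,\varepsilon_n)$ with $\varepsilon_n\to0$. Then the products $\prod_nS_n$, $S_n\in\mathcal S_n$, form a screening family for the unit ball of the $c_0$-sum of the $E_n$.*

*Proof.* Suppose $B(u,r)$ meets $\prod_nS_n$. Choose $z_n\in S_n\cap B(u_n,r)$ as in Definition 4.1, and put $z=(z_n)$.

Let $\prod_nS'_n$ miss $\operatorname{int}B(u,r)$. Then some $S'_n$ misses $\operatorname{int}B(u_n,r)$. Otherwise we could choose $w_n\in S'_n$ with $\|w_n-u_n\|<r$ for all $n$. These numbers are finitely many or tend to $0$, so their supremum would be less than $r$.

For that $n$, the point $z_n$ screens $S'_n$. Projecting onto $E_n$ shows that $z$ screens the product. ∎

Call a finite simplicial complex *neighborly* if any two of its vertices are joined by an edge. Let $\Sigma$ be neighborly. Each minimal nonface $\nu$ of $\Sigma$ then has at least three elements.

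For each $\nu$, take the sets $H^\nu$, $\Delta^\nu$ and $\Delta_i^\nu$ of Lemma 4.2, with $k=4$ and with components indexed by $i\in\nu$. Give the affine space $E_\Sigma=\prod_\nu H^\nu$ the maximum norm and any origin. For a vertex $i$ of $\Sigma$, define

$$A_i=\prod_{\nu\ni i}\Delta_i^\nu\times\prod_{\nu\not\ni i}\Delta^\nu,\tag{4.4}$$

an empty product being a point.

By Lemmas 4.2 and 4.3, the $A_i$ form a screening family for the unit ball. The intersection $\bigcap_{i\in s}A_i$ is nonempty exactly when $s$ contains no minimal nonface. Hence the nerve of this family is $\Sigma$.

**LEMMA 4.4.** *Let $\Sigma$ be neighborly, let $\Pi$ be a nonempty connected compact polyhedron, and let $\psi:\Pi\to|\Sigma|$ be a continuous map that is surjective on fundamental groups. Then there are a neighborly complex $\Sigma'$, a simplicial map $\psi':\Sigma'\to\Sigma$ and a homotopy equivalence $\chi:\Pi\to|\Sigma'|$ with $\psi'\chi\simeq\psi$.*

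*Proof.* Let $\Gamma$ be the 1-skeleton of $\Sigma$. Since $\Gamma$ is homotopy equivalent to a wedge of circles, there is a map $\Gamma\to\Pi$ whose composite with $\psi$ is homotopic to the inclusion. Replace $\Pi$ by a triangulated mapping cylinder of a piecewise linear map of this kind. We may then assume that $\Gamma$ is a subcomplex of $\Pi$ and that $\psi$ is the identity on $\Gamma$. By relative simplicial approximation [18], we may also assume that $\psi$ is simplicial.

Suppose that two distinct nonadjacent vertices $a,b$ have a common neighbor $c$, and that $\psi$ takes at most two values on $\{a,b,c\}$. Adjoin the edge $ab$ and the triangle $abc$. The new complex collapses onto the old one, and $\psi$ remains simplicial because $\Sigma$ is neighborly.

No vertices are added, so after finitely many such steps we reach a complex $\Sigma'$ in which no further step is possible. For any vertices $i,l$ of $\Sigma$, every component of the graph induced in $\Sigma'$ on $\psi^{-1}\{i,l\}$ is then complete.

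Call a vertex $a$ *rooted* if it equals or is adjacent to the vertex $\psi(a)$ of $\Gamma$. If $a$ is rooted and $b$ is adjacent to $a$, the walk $b,a,\psi(a),\psi(b)$ shows that $b$ is rooted. By connectedness, all vertices are rooted. For any two distinct vertices $a,b$, the walk $a,\psi(a),\psi(b),b$ now shows that they are adjacent. ∎

**THEOREM 4.1.** *A nonempty compact polyhedron is homotopy equivalent to a compact sun in some finite dimensional normed space if and only if it is connected. In that case the norm can be chosen polyhedral and the sun a finite union of convex polytopes.*

*Proof.* The necessity is Koshcheev's theorem, and is contained in Theorem 3.1.

Conversely, Lemma 4.4, applied to the map onto a point, gives a neighborly complex $\Sigma$ homotopy equivalent to the polyhedron. The union of the sets (4.4) is a compact union of members of a screening family, and hence a sun. By Theorem 2.1 it is homotopy equivalent to $|\Sigma|$. ∎

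*Remark 4.1.* For $j=3$ and $k=4$, the set $\Delta_1\cup\Delta_2\cup\Delta_3$ is a compact sun in dimension $11$ with the homotopy type of a circle. By Theorem 4.1, every finitely presented group is the fundamental group of a compact sun in some finite dimensional space.

**THEOREM 4.2.** *A compact metric space has the shape of a compact sun in some normed space if and only if it has the shape of an arcwise connected continuum. The normed space can be chosen separable and complete.*

*Proof.* The necessity is Theorem 3.1. For the sufficiency, Theorem 2.2 allows us to start from a Peano continuum $X$.

Choose successively finer finite covers of $X$ by nonempty connected open sets, with meshes tending to $0$, and let $\Pi_n$ be their nerves. The members of these covers are arcwise connected. Hence every edge loop in $\Pi_n$ can be followed by a loop in $X$ that runs through the corresponding sets, and the canonical map $X\to\Pi_n$ is surjective on fundamental groups. This map factors through $\Pi_{n+1}$ up to homotopy. So the bonding maps are also surjective on fundamental groups.

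Applying Lemma 4.4 inductively, we replace this sequence, up to termwise homotopy equivalence, by a sequence of neighborly complexes and simplicial maps $\psi_n:\Sigma_{n+1}\to\Sigma_n$. Let $A_i^n\subseteq E_{\Sigma_n}$ be the sets (4.4), translated and dilated together so as to lie in $B(0,2^{-n})$. In the $c_0$-sum $E$ of the spaces $E_{\Sigma_n}$, define

$$M=\bigcup_{(i_n)}\ \prod_nA^n_{i_n},$$

where the union is over all sequences of vertices with $\psi_n(i_{n+1})=i_n$.

For a vertex $i=i_n$ of $\Sigma_n$, with successive images $i_{n-1},\dots,i_1$, put

$$D_i^n=A^1_{i_1}\times\dots\times A^n_{i_n},\qquad M_n=\bigcup_iD_i^n.$$

The coordinate projection maps $D_i^{n+1}$ into $D^n_{\psi_n(i)}$. The vertex sets are finite, so König's lemma gives $M=\varprojlim M_n$. The norm topology and the product topology agree on this set. Thus $M$ is compact, and by Lemma 4.3 it is a sun.

Since the $\psi_n$ are simplicial, the nerve of $\{D_i^n\}_i$ is $\Sigma_n$. Let $\gamma_n:|\Sigma_n|\to M_n$ be the homotopy equivalence of Theorem 2.1. Consider the following two maps from $|\Sigma_{n+1}|$ to $M_n$:

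- $\gamma_{n+1}$ followed by the projection;
- the map induced by $\psi_n$ on barycentric subdivisions, followed by $\gamma_n$.

Both take the closed barycentric star of each vertex $i$ into the convex set $D^n_{\psi_n(i)}$. They are therefore linearly homotopic in $M_n$. By Theorem 2.3, $M$ has the shape of $X$. ∎

## 5. SUFFICIENT CONDITIONS: BOUNDEDLY COMPACT FEASIBLE SETS

We now use Lemma 4.2 with $j=2$, where $\Delta_1$ and $\Delta_2$ are disjoint but $F$ is not symmetric. We make $F$ a facet of a symmetric ball by adding one coordinate $t$, called the *height*. On $L\times\mathbb R$, define the norm

$$\|(v,t)\|=\max\{|t|,\ |v_1-t\eta e/2|,\ |v_2-t\eta e/2|\}.\tag{5.1}$$

The section of its unit ball at height $1$ is $F$. Since $\eta\le1/2$,

$$\{v\in L:|v|\le3/4\}\subseteq F\subseteq\{v\in L:|v|\le5/4\}.\tag{5.2}$$

The next lemma shows that if a set is thickened at rate $2\eta$ as the height increases, then every ball that meets it also meets it in its top facet.

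**LEMMA 5.1.** *Let $S\subseteq L$, $r>0$ and $0\le t\le t'\le\tau+r$. Suppose that $w\in S-2\eta tF$ and $\|(w,t)-(c,\tau)\|\le r$. Then there is $w'\in S-2\eta t'F$ with $\|(w',t')-(c,\tau)\|\le r$. If $t<t'=\tau+r$, one can take $w'\in c+r\operatorname{int}F$.*

*Proof.* Write $w=c+rv$, $t=\tau+rs$ and $t'=\tau+rs'$, so that $-1\le s\le s'\le1$. Put

$$\mu=\eta(s'-s)\in[0,1],\qquad w'=c+r(1-\mu)v.$$

Since $|v|\le5/4$, we have $v/2\in F$ by (5.2). Hence

$$w'=w-2\eta(t'-t)\,v/2\in S-2\eta t'F.$$

For $i=1,2$,

$$\big|(1-\mu)v_i-s'\eta e/2\big|\le1-\mu+\frac\eta2\,\big|s'-(1-\mu)s\big|\le1-\frac{\mu(1-\eta)}2 .$$

The right side is at most $1$, and is less than $1$ when $t<t'$. Both assertions follow. ∎

For $n\ge1$, take $j=2$ and $k=4^n$. Denote the resulting objects by $\eta_n=2\cdot4^{-n}$, $L_n$, $F_n$ and $\|\cdot\|_n$. Let $\Delta^n,\Delta_1^n,\Delta_2^n\subseteq L_n$ be the images of $\Delta,\Delta_1,\Delta_2$ under the map

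$$w\mapsto2^{-n}\big(w-(e/2,e/2)\big).$$

They form an $F_n$-screening family. Because $|w|\le2$ on $\Delta$ for every $k$, we have

$$|v|\le3\cdot2^{-n}\ \text{ on }\Delta^n.\tag{5.3}$$

Moreover,

$$\sigma(v_1)=-2^{-n-1}\ \text{ on }\Delta_1^n,\qquad\sigma(v_1)=2^{-n-1}\ \text{ on }\Delta_2^n.\tag{5.4}$$

Let $E$ consist of the pairs $(v,t)$ with $v=(v^n)$, $v^n\in L_n$, $|v^n|\to0$ and $t\in\mathbb R$. Give it the norm

$$\|(v,t)\|=\sup_n\|(v^n,t)\|_n .$$

This norm is equivalent to $\max\{|t|,\sup_n|v^n|\}$, so $E$ is a separable Banach space.

Let $X$ be nonempty, locally compact, separable and metrizable. We make two choices.

(A-1) A continuous function $h:X\to[0,\infty)$ with compact sublevel sets.

(A-2) Pairs $(U_n,V_n)$ of open subsets of $X$ with disjoint closures, such that for all $p\ne q$ there are infinitely many $n$ with $p\in U_n$ and $q\in V_n$.

For $p\in X$, let $S_n(p)$ be $\Delta_1^n$ if $p\in U_n$, $\Delta_2^n$ if $p\in V_n$, and $\Delta^n$ otherwise. For one further symbol $*$, put $S_n(*)=\Delta^n$ and $h(*)=0$. Define the convex sets

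$$D_p=\{(v,t):t\ge h(p),\ \ v^n\in S_n(p)-2\eta_ntF_n\ \ \forall n\},\qquad p\in X\cup\{*\},$$

and let

$$M=\bigcup_{p\in X}D_p\subseteq D_*.\tag{5.5}$$

By (5.2) and (5.3), the defining conditions imply

$$|v^n|\le3\cdot2^{-n}+3\eta_nt.\tag{5.6}$$

Hence these sets lie in $E$, and $D_*\cap\{t\le T\}$ is compact for every $T$.

**LEMMA 5.2.** *Let $u=(c,\tau)\in E$, $r>0$ and $t^*=\tau+r$. Suppose that $\operatorname{int}B(u,r)$ misses $M$ and that $B(u,r)$ meets $D_p$, where $p\in X\cup\{*\}$. Then some point $x^*\in D_p\cap B(u,r)$ of height $t^*$ screens $M$.*

*Proof.* We have $t^*\ge h(p)\ge0$. Put

$$\rho_n=2\eta_nt^*,\qquad G_n=c^n+(r+\rho_n)F_n .$$

By Lemma 5.1, $c^n+rF_n$ meets $S_n(p)-\rho_nF_n$. Hence $G_n$ meets $S_n(p)$. By Lemma 4.2 there is $a^n\in F_n$ such that

$$z^n=c^n+(r+\rho_n)a^n\in S_n(p)$$

screens each of $\Delta^n,\Delta_1^n,\Delta_2^n$ that misses $\operatorname{int}G_n$. Put

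$$x^*=\big((c^n+ra^n)_n,\ t^*\big).$$

Since $c^n+ra^n=z^n-\rho_na^n$, we have $x^*\in D_p\cap B(u,r)$.

Fix $q\in X$. The cone at $x^*$ lies in $\{t<t^*\}$, so $x^*$ screens $D_q$ if $h(q)\ge t^*$. Assume from now on that $h(q)<t^*$.

We claim that some $S_n(q)$ misses $\operatorname{int}G_n$. Otherwise, for every $n$ choose $b^n\in\operatorname{int}F_n$ with $c^n+(r+\rho_n)b^n\in S_n(q)$. By (5.3), $|b^n|\to0$. Hence

$$\sup_{n,i}|b_i^n-\eta_ne/2|<1.\tag{5.7}$$

The point

$$x(t)=\big((c^n+(r+\rho_n-2\eta_nt)b^n)_n,\ t\big)$$

belongs to $D_q$ for $h(q)\le t\le t^*$. By (5.7), $\|x(t)-u\|<r$ when $t$ is slightly less than $t^*$. This contradicts the hypothesis and proves the claim.

For an index $n$ given by the claim, $z^n$ screens $S_n(q)$. Suppose that $D_q$ meets $\operatorname{cone}(B(u,r),x^*)$. Then, for some $r'>0$, it meets the open ball of radius $r'$ centered at $x^*+(r'/r)(u-x^*)$. This center has height $t^*-r'$ and $n$th component $c^n+(r-r')a^n$.

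By the last assertion of Lemma 5.1, $S_n(q)-\rho_nF_n$ meets $c^n+(r-r')a^n+r'\operatorname{int}F_n$. Therefore $S_n(q)$ meets

$$c^n+(r-r')a^n+(r'+\rho_n)\operatorname{int}F_n=z^n+(r'+\rho_n)(\operatorname{int}F_n-a^n).$$

The last set lies in $\operatorname{cone}(G_n,z^n)$, which is a contradiction. Thus $x^*$ screens every $D_q$ with $q\in X$. ∎

**THEOREM 5.1.** *A topological space is homeomorphic to a strong deformation retract of a boundedly compact sun in some Banach space if and only if it is nonempty, locally compact, separable and metrizable. The separable Banach space $E$ defined above serves for all such spaces.*

*Proof.* A nonempty boundedly compact set has the listed properties, and so does each of its retracts. Conversely, let $X$ have these properties and define $M$ by (5.5).

The sets $D_p$, $p\in X$, are pairwise disjoint. Indeed, let $(v,t)\in D_p\cap D_q$ with $p\ne q$. For each $n$ with $p\in U_n$ and $q\in V_n$, (5.2) and (5.4) give

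$$2^{-n}\le5\eta_nt=10\cdot4^{-n}t.$$

This fails for large $n$, contrary to (A-2). Hence there is a map $\pi:M\to X$ with fibers $D_p$.

For $T\ge0$, consider the set

$$\{(p,x):p\in X,\ x\in D_p\cap\{t\le T\}\}.$$

It is closed, because $h$ is continuous and, for each fixed $n$, we have $S_n(p')\subseteq S_n(p)$ for all $p'$ near $p$. It is compact by (A-1) and (5.6). Its projection onto $M\cap\{t\le T\}$ is a continuous bijection, and hence a homeomorphism. It follows that $M$ is boundedly compact and that $\pi$ is continuous.

For $u\notin M$, apply Lemma 5.2 with $r=\operatorname{dist}(u,M)$. Together with (S-1), this shows that $M$ is a sun.

Finally, choose continuous functions $\omega_n:X\to[0,1]$ equal to $0$ on $U_n$ and to $1$ on $V_n$. The map

$$s(p)=\Big(\big(2^{-n}(\omega_n(p)-\tfrac12)(e,-e)\big)_n,\ h(p)\Big)$$

is continuous and satisfies $s(p)\in D_p$. Since $\pi s$ is the identity, $s$ is an embedding. The fibers are convex, so

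$$(x,\theta)\mapsto(1-\theta)x+\theta\,s(\pi(x))\tag{5.8}$$

is a strong deformation retraction of $M$ onto $s(X)$. ∎

In particular, a two point space $X$ gives a boundedly compact sun that is the union of two disjoint closed convex sets.

**THEOREM 5.2.** *Let $X$ be a nonempty compact metric space. There are a compact sun $M'$ in the space $E$ above and a point $u\in E$ such that the solution set of $(\mathrm P_u)$ over $M'$ has a copy of $X$ as a strong deformation retract. If $X$ is not locally connected, then neither is $M'$.*

*Proof.* Take $h=0$ in the construction, and define the compact set

$$M'=\big(M\cap\{t\le1\}\big)\cup\big(D_*\cap\{t=1\}\big).$$

Let $u=(c,\tau)\notin M'$, $r=\operatorname{dist}(u,M')$ and $t^*=\tau+r$.

Suppose first that $t^*\le1$. The open ball then lies in $\{t<1\}$, so it misses $M$. Either the closed ball meets some $D_p$ with $p\in X$, or it meets $D_*$ and $t^*=1$. In both cases Lemma 5.2 gives a point of $M'$ that screens $M$. Its cone lies in $\{t<1\}$, so it screens $M'$.

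Suppose next that $t^*>1$. If the open ball met $D_*\cap\{t\le1\}$, so would $B(u,r')$ for some $r'<r$ with $\tau+r'\ge1$. Lemma 5.1, applied to each component with $t'=1$, would then give a point of $M'$ in $B(u,r')$, which is impossible. Hence the open ball misses the convex set $D_*\cap\{t\le1\}$, which contains $M'$. By (S-2), any point of $M'$ nearest to $u$ screens $M'$.

Thus $M'$ is a sun.

For $u=(0,-4)$, (5.2) and (5.3) show that the solution set is $M\cap\{t=0\}$. The homotopy (5.8) retracts this set onto $s(X)$.

Lastly, $s(X)$ is a retract of the relatively open subset $M'\cap\{t<1\}$ of $M'$. Local connectedness passes to open subsets and to retracts, which gives the final assertion. ∎

*Remark 5.1.* Theorem 4.2 classifies compact suns up to shape only. We do not decide whether every compact sun in an infinite dimensional space is itself arcwise connected.
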